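\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,booktabs,array,float}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\JSD}{\operatorname{JSD}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcolumntype{L}[1]{>{\raggedright\arraybackslash}p{#1}}

\title{Fixed-Composition Shuffle Leakage to Within One Quarter\\ for Every Binary-Input Channel}
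\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $T_{n,k}$ be the law of the shuffled messages of $n$ users, $k$ of whom hold a one, under a binary-input local randomizer. Shvets showed that a fixed-composition Fisher constant $I_\pi$ governs the pair $(T_{n,k},T_{n,k+1})$ as $n\to\infty$, provided the channel is fixed, finite and fully supported and $k/n$ is interior. We ask how wrong this constant can be when all of these hypotheses are dropped. Writing $J_{n,k}$ for the triangular divergence of the pair, we prove
\[
 \left|\frac1{J_{n,k}}-\frac{n}{I_{(k+1/2)/n}}\right|\le\frac14
\]
for every nontrivial channel on any output space, every $n$ and every $k$. Neither side can be improved, for any single full-support channel. Equivalently, an arbitrary statistic of the shuffled messages beats the best additive one by at most one half in variance. We deduce a linearization of the shuffled score, a Jensen--Shannon formula, a two-sided Gaussian privacy curve and an $(\eps,\delta)$ certificate, all with explicit absolute constants. The inequality extends to unbundled shuffling with any number of messages and any composition. With three input symbols, no constant can replace $1/4$.
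\end{abstract}

\tableofcontents

\section{Introduction}

Suppose that $n$ users pass their bits through a common channel $W=(W_0,W_1)$ and that a shuffler publishes the messages in random order. The output law $T_{n,k}$ depends on the data only through the number $k$ of ones. The privacy of a user is therefore a property of a pair $(T_{n,k},T_{n,k+1})$.

For a finite alphabet, put $v=W_1-W_0$ and let $\Sigma_b$ be the covariance of a one-hot message with law $W_b$. Shvets \cite{Shvets} identified
\[
 I_\pi=v^\top\{(1-\pi)\Sigma_0+\pi\Sigma_1\}^+v
\]
as the constant controlling this pair when $W$ is fixed and has full support, $k/n$ stays away from $0$ and $1$, and $n\to\infty$. The proof uses a local Edgeworth expansion whose constants depend on the alphabet size, the smallest mass and the distance to the boundary. That paper accordingly cautions against reading $I_\pi$ as a finite-sample guarantee.

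The constant $I_\pi$ only measures what an observer can learn from additive statistics $\sum_i g(Y_i)$. When the alphabet is larger than $n$, or some symbols are very rare, the histogram is far from Gaussian, and one might expect other statistics to reveal much more. This suggests a question: \emph{over all channels, sample sizes and compositions, how much can a nonadditive observer gain?} We show that the largest possible gain is exactly one half of a unit of variance.

\subsection{Scope and limitations}

Inputs are binary and all users share one channel. The output space is arbitrary, the channel may depend on $n$, and neither local differential privacy nor absolute continuity is assumed. Section~\ref{sec:three} shows that the restriction to two inputs is necessary.

The sharp inequality concerns the triangular divergence. The numerical constants in its consequences are explicit but not optimized. The $(\eps,\delta)$ certificate needs $\min(k,n-k)$ to be at least of order $\log(1/\delta)$. Where exact numerical accounting is feasible, it remains tighter.

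\subsection{Main contributions}

Throughout, $P=T_{n,k}$, $Q=T_{n,k+1}$, $M=(P+Q)/2$, and
\begin{equation}\label{eq:notation}
 J=J_{n,k}=\int\frac{(\dd Q-\dd P)^2}{\dd M},\qquad
 \pi=\frac{k+1/2}{n},\qquad V=\frac n{I_\pi},\qquad \mu=V^{-1/2}.
\end{equation}
The definition of $I_\pi$ on a general output space is \eqref{eq:I} below.

\paragraph{Supporting framework.}
We use the tensorization of the less noisy order of channels, and the subadditivity of $J$ over products. We claim no novelty for either, and we include their short proofs.

\paragraph{Geometric identification.}
The function $s\mapsto s(1-s)I_s$ is concave, and each of its tangent lines is the corresponding function of an asymmetric erasure channel. That erasure channel has the same Fisher constant as $W$ at the point of tangency. After shuffling, its triangular divergence is at least that of $W$, for every $n$. An arbitrary channel is thereby reduced to two binomial counts with no loss in the leading constant.

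\paragraph{New results.}
The main result, Theorem~\ref{thm:main}, is
\[
 V-\tfrac14\le \frac1J\le V+\tfrac14 .
\]
The right inequality is a Cram\'er--Rao bound, and the left one carries the content. For every nontrivial full-support channel the right side is attained at $n=1$, and the left side is approached at $k=0$ as $n\to\infty$.

It follows that the score $\dd(Q-P)/\dd M$ is within $\sqrt{2/3}\,\mu^2$ of an additive statistic in $L^2(M)$. Let $\eps_0\in(0,\infty]$ be the local privacy parameter of $W$, and put
\begin{equation}\label{eq:gamma}
 \gamma=\frac1n\min\left\{\frac1{\pi(1-\pi)},\,2\sinh\eps_0\right\},
 \qquad \Psi(t)=\varphi(t)-t\Phi(-t),
\end{equation}
where $\varphi,\Phi$ are the standard normal density and distribution function. Then, for all $\eps\ge0$ and either directed privacy curve $\delta$,
\[
 \left|\frac{8\JSD(P\Vert Q)}{\mu^2}-1\right|\le10\mu^2+4\gamma^2,
 \qquad
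 \left|\frac{2\delta(\eps)}{1+e^\eps}
 -\mu\Psi\!\left(\frac{2\tanh(\eps/2)}{\mu}\right)\right|\le\mu^2+\frac\gamma2 .
\]
These contain the interior Jensen--Shannon and local privacy-curve theorems of \cite{Shvets}. They also cover three cases left aside there: the boundary layer, noncanonical compositions with growing alphabets, and, by Section~\ref{sec:unbundled}, multi-message shuffling at proportional compositions.

\subsection{Main theorem dependency map}

\begin{table}[H]
\centering\small
\begin{tabular}{@{}L{0.25\textwidth}L{0.29\textwidth}L{0.38\textwidth}@{}}
\toprule
Layer & Result & Inputs\\
\midrule
Erasure reduction & Proposition~\ref{prop:tangent}, Lemma~\ref{lem:compare} & Lemma~\ref{lem:mmse} and Cauchy--Schwarz.\\
Sharp inequality & Theorem~\ref{thm:main} & The reduction, Lemma~\ref{lem:product} and the binomial Lemma~\ref{lem:binomial}.\\
Linearization & Proposition~\ref{prop:residual} & Theorem~\ref{thm:main}.\\
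Gaussian formulas & Theorems~\ref{thm:jsd} and~\ref{thm:curve} & Linearization and Goldstein's $L^1$ central limit theorem.\\
Small $\delta$ & Theorem~\ref{thm:tail} & Lemma~\ref{lem:mmse}, Darroch's theorem and Bernstein's inequality.\\
\bottomrule
\end{tabular}
\caption{Logical structure. The proof of the sharp inequality uses no external theorem.}
\end{table}

\subsection{Relation to prior work}

The closest work is \cite{Shvets}. The constant $I_\pi$, its relation to the mixture Fisher information, and the plan of regressing the likelihood ratio on an additive score and then comparing call payoffs all come from there. Our bound on the regression residual is obtained differently. Companion papers treat growing alphabets for canonical pairs \cite{ShvetsGrowing}, and sparse finite channels in the Poisson regime uniformly over compositions \cite{ShvetsCounting}.

Neighboring permutation mixtures were studied earlier in compound decision theory. Hannan and Robbins \cite{HR} used the fact that $\TV(P,Q)\to0$ at interior compositions. Greenshtein and Ritov \cite{GR} obtained the rate $n^{-1/2}$ for the likelihood ratio under finite $\chi^2$ assumptions. Han and Niles-Weed \cite{HNW} proved $\TV^2=O(1/n)$ for arbitrarily many different component laws, with a constant depending on the $\chi^2$ diameter, the $\chi^2$ capacity and the Hellinger diameter of the family. For two component laws, Theorem~\ref{thm:main} gives $4\TV^2\le J\le(V-1/4)^{-1}$ whenever $V>1/4$, with no moment assumption.

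The blanket and clone analyses \cite{BBGN,FMT} allow general inputs. They represent the shuffled output as a post-processing of a more informative experiment, which in general changes the leading constant of a given pair. Takagi and Liew \cite{TL} derive asymptotic bands for the worst-case privacy profile beyond pure local privacy, under moment and regularity conditions. Su, Cheng and Wang \cite{SCW} bound mutual-information leakage. We know of no earlier bound that determines a shuffled divergence, for all binary-input channels and all compositions, up to an absolute additive constant in its reciprocal.

The less noisy order is due to K\"orner and Marton \cite{KM}. Its $\chi^2$ characterization is in \cite{MP}, and its tensorization is in \cite{SR,PW}. Comparison with an erasure channel is a method of Polyanskiy and Wu \cite{PW}. Roozbehani and Polyanskiy \cite{RP} showed that the erasure channel is the least noisy symmetric binary-input channel of given $\chi^2$ capacity. Proposition~\ref{prop:tangent} is a version of that fact for asymmetric channels and an arbitrary prior.

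\subsection{Road map}

Section~\ref{sec:model} fixes notation and Section~\ref{sec:fisher} constructs the erasure channel. Section~\ref{sec:main} proves the main inequality and its sharpness. Sections~\ref{sec:linear} and~\ref{sec:privacy} give the information and privacy consequences. Sections~\ref{sec:unbundled} and~\ref{sec:three} treat several messages and three inputs. The appendix proves the binomial estimate.

\section{Model, definitions, and privacy curves}\label{sec:model}

Let $W_0,W_1$ be probability measures on a measurable space, with densities $w_0,w_1$ relative to $\nu=W_0+W_1$, chosen so that $w_0+w_1=1$. We assume that they are neither equal nor mutually singular. In the first case nothing leaks. In the second, $V=0$ and $J=4$, so Theorem~\ref{thm:main} holds trivially. Set $\eps_0=\operatorname{ess\,sup}|\log(w_1/w_0)|$.

To generate $Y=(Y_1,\dots,Y_n)\sim T_{n,k}$, draw $X$ uniformly from the binary vectors of weight $k$ and then draw $Y_i\sim W_{X_i}$ independently. The density of $T_{n,k}$ is
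\begin{equation}\label{eq:density}
 t_{n,k}(y)=\binom nk^{-1}[z^k]\prod_{i=1}^n\{w_0(y_i)+zw_1(y_i)\}.
\end{equation}
For a finite alphabet the histogram is sufficient, so all divergences agree with those of the histogram laws in \cite{Shvets}. A symmetric statistic is unaffected by shuffling. Under $M$, its law can thus be computed from $n$ \emph{independent} messages: $n-k-1$ from $W_0$, $k$ from $W_1$, and one from $(W_0+W_1)/2$. We call the first $n-1$ of these the background.

For any pair of laws $P,Q$ with midpoint $M$, define the score and the triangular divergence by
\[
 \ell=\frac{\dd(Q-P)}{\dd M}\in[-2,2],\qquad J(P,Q)=\E_M\ell^2 .
\]
The functional $J$ is a symmetric $f$-divergence, equal to four times the Le Cam divergence. The $M$-densities of $P$ and $Q$ are $1-\ell/2$ and $1+\ell/2$. Hence, if $B$ is a uniform bit and $Y$ has law $P$ or $Q$ according as $B=0$ or $B=1$,
\begin{equation}\label{eq:J-mmse}
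 1-\frac{J(P,Q)}4=\int\frac{\dd P\,\dd Q}{\dd M}=4\,\E\Var(B\mid Y).
\end{equation}
The directed privacy curve is
\begin{equation}\label{eq:curve}
 \delta_{Q\Vert P}(\eps)=\sup_A\{Q(A)-e^\eps P(A)\}
 =\frac{1+e^\eps}2\,\E_M\bigl(\ell-2\tanh(\eps/2)\bigr)_+ ,
\end{equation}
and $\delta_{P\Vert Q}$ is obtained by replacing $\ell$ with $-\ell$.

\section{The Fisher constant and its tangent erasure channel}\label{sec:fisher}

For $s\in(0,1)$ define $I_s=I_s(W)$ by
\begin{equation}\label{eq:I}
 \frac1{I_s}=\min\bigl\{(1-s)\Var_{W_0}g+s\Var_{W_1}g:\ \E_{W_0}g=0,\ \E_{W_1}g=1\bigr\}.
\end{equation}
For a finite full-support channel this minimizes $g^\top\{(1-s)\Sigma_0+s\Sigma_1\}g$ subject to $g^\top v=1$, so it agrees with the matrix definition. Put
\[
 f_s=(1-s)w_0+sw_1,\qquad q_s=\frac{sw_1}{f_s},\qquad
 h(s)=\int\frac{w_0w_1}{f_s}\,\dd\nu .
\]
Let $\mmse_W(s)=\E\Var(X\mid Y)$ for a single bit $X\sim\mathrm{Bernoulli}(s)$ and its message $Y\sim W_X$. The next lemma restates \cite[Proposition~3.2]{Shvets} for general spaces.

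\begin{lemma}[Posterior form of the constant]\label{lem:mmse}
We have $0<h(s)<1$, $\mmse_W(s)=s(1-s)h(s)$, and
\begin{equation}\label{eq:I-h}
 I_s=\frac1{\mmse_W(s)}-\frac1{s(1-s)},\qquad\text{that is,}\qquad
 1+s(1-s)I_s=\frac1{h(s)} .
\end{equation}
The minimum in \eqref{eq:I} is attained by $g_s=(q_s-sh(s))/(1-h(s))$.
\end{lemma}

\begin{proof}
Write $h=h(s)$. Since $q_s(Y)=\E[X\mid Y]$, we have $\mmse_W(s)=\int q_s(1-q_s)f_s\,\dd\nu=s(1-s)h$ and $\Var q_s(Y)=s(1-s)(1-h)$. Our assumptions on $W$ make both quantities positive. For $g$ admissible in \eqref{eq:I},
\[
 \Var g(Y)=(1-s)\Var_{W_0}g+s\Var_{W_1}g+s(1-s),
\]
and $\Cov(g(Y),q_s(Y))=\Cov(g(Y),X)=s(1-s)$. Cauchy--Schwarz gives $\Var g(Y)\ge s(1-s)/(1-h)$, with equality if $g$ is affine in $q_s$. The function $g_s$ is admissible, because $\E_{W_0}q_s=sh$ and $\E_{W_1}q_s=1-(1-s)h$. Thus $1/I_s=s(1-s)h/(1-h)$.
\end{proof}

For $\alpha_0,\alpha_1\in(0,1]$, let $E(\alpha_0,\alpha_1)$ be the channel that replaces the input $b$ by an erasure symbol with probability $\alpha_b$ and otherwise reveals it. For this channel $1/h(s)=(1-s)/\alpha_1+s/\alpha_0$, so
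\begin{equation}\label{eq:I-erasure}
 I_s(E)=\frac{1-\alpha_1}{\alpha_1s}+\frac{1-\alpha_0}{\alpha_0(1-s)} .
\end{equation}

\begin{proposition}[Tangent erasure channel]\label{prop:tangent}
For every $W$ and every $\pi\in(0,1)$ there is an erasure channel $E$ with $I_\pi(E)=I_\pi(W)$ and $I_s(E)\ge I_s(W)$ for all $s\in(0,1)$.
\end{proposition}

\begin{proof}
Let $\phi=\sqrt{w_0w_1}/(h(\pi)f_\pi)$, a bounded function with $\int\phi\sqrt{w_0w_1}\,\dd\nu=1$. Put $c_b=\int\phi^2w_b\,\dd\nu$. By Cauchy--Schwarz,
\[
 1\le h(s)\int\phi^2f_s\,\dd\nu=h(s)\{(1-s)c_0+sc_1\},
\]
with equality at $s=\pi$. A second application gives $1\le c_b\int w_{1-b}\,\dd\nu=c_b$. We may therefore take $\alpha_1=1/c_0$ and $\alpha_0=1/c_1$, and \eqref{eq:I-h} gives the claim.
\end{proof}

The condition $I_s(W)\le I_s(W')$ for all $s$ says that $W'$ is less noisy than $W$ \cite{MP}. We need the following case of the tensorization of that order.

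\begin{lemma}[Exact comparison after shuffling]\label{lem:compare}
If $I_s(W)\le I_s(W')$ for all $s\in(0,1)$, then $J_{n,k}(W)\le J_{n,k}(W')$ for all $0\le k<n$.
\end{lemma}

\begin{proof}
By \eqref{eq:I-h}, $\mmse_W\ge\mmse_{W'}$ on $[0,1]$; both vanish at the endpoints. Let $B$ be a uniform bit and, given $B$, let $X$ be uniform on the vectors of weight $k+B$. By \eqref{eq:J-mmse} it suffices to show that $\E\Var(B\mid Y)$ does not increase when the channel at one coordinate $i$ is changed from $W$ to $W'$, whatever channels are used at the other coordinates.

Let $O$ be the outputs at the other coordinates. As $X_i$ is binary, we can write $\E[B\mid O,X_i]=a(O)+b(O)X_i$. Put $s(O)=\Pp(X_i=1\mid O)$. Given $X_i$, the message $Y_i$ is independent of $(B,O)$. The law of total variance then gives
\[
 \E\Var(B\mid O,Y_i)=\E\Var(B\mid O,X_i)+\E\bigl[b(O)^2\mmse_W(s(O))\bigr].
\]
The channel at coordinate $i$ enters the right side only through the function $\mmse_W$.
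\end{proof}

\section{The one-quarter inequality}\label{sec:main}

\subsection{Statement and proof}

Subadditivity statements like the next one are familiar from the study of $\chi^2$ mutual information on graphs; see \cite{AB}.

\begin{lemma}[Products]\label{lem:product}
$J(P_1\otimes P_2,Q_1\otimes Q_2)\le J(P_1,Q_1)+J(P_2,Q_2)$.
\end{lemma}

\begin{proof}
Let $M_i$ and $\ell_i$ be the midpoint and score of the $i$th pair. Under $M_1\otimes M_2$, the variables $\theta_i=\ell_i/2\in[-1,1]$ are independent and centered. Put $j_i=\E\theta_i^2=J(P_i,Q_i)/4$. The two product laws have densities $(1\mp\theta_1)(1\mp\theta_2)$, and their midpoint has density $1+\theta_1\theta_2$. By \eqref{eq:J-mmse}, with $0/0=0$, their divergence $J$ satisfies
\begin{align*}
 1-\frac J4=\E\frac{(1-\theta_1^2)(1-\theta_2^2)}{1+\theta_1\theta_2}
 &\ge\E\bigl[(1-\theta_1^2)(1-\theta_2^2)(1-\theta_1\theta_2)\bigr]\\
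 &=(1-j_1)(1-j_2)-\E\theta_1^3\,\E\theta_2^3 .
\end{align*}
Since $|\E\theta_i^3|\le j_i$, the last expression is at least $1-j_1-j_2$.
\end{proof}

\begin{theorem}[One-quarter inequality]\label{thm:main}
For every channel $W$, every $n\ge1$ and every $k\in\{0,\dots,n-1\}$,
\[
 \left|\frac1{J_{n,k}}-\frac n{I_{(k+1/2)/n}}\right|\le\frac14 .
\]
\end{theorem}

\begin{proof}
Use the notation \eqref{eq:notation} and define
\[
 G=\sum_{i=1}^ng_\pi(Y_i)-n\pi .
\]
Then $\E_PG=-1/2$ and $\E_QG=1/2$. The average of the variances of $G$ under $P$ and $Q$ is
$(n-k-\frac12)\Var_{W_0}g_\pi+(k+\frac12)\Var_{W_1}g_\pi=V$. Therefore
\begin{equation}\label{eq:G}
 \E_MG=0,\qquad \E_MG^2=V+\tfrac14,\qquad \E_M[\ell G]=1 .
\end{equation}
Cauchy--Schwarz gives $J>0$ and $1/J\le V+1/4$.

For the other direction, let $E=E(\alpha_0,\alpha_1)$ be the tangent erasure channel at $\pi$, and put $p_b=1-\alpha_b$. The numbers of revealed zeros and revealed ones are sufficient for its shuffled output. With $k$ ones in the data, they are independent with laws $\Bin(n-k,p_0)$ and $\Bin(k,p_1)$. Lemmas~\ref{lem:compare} and~\ref{lem:product} give $J\le\bar J:=J^{0}+J^{1}$, where
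\[
 J^{0}=J\bigl(\Bin(n-k-1,p_0),\Bin(n-k,p_0)\bigr),\qquad
 J^{1}=J\bigl(\Bin(k,p_1),\Bin(k+1,p_1)\bigr).
\]
By Lemma~\ref{lem:binomial}, $J^{b}\le x_b(1+J^{b}/4)\le x_b(1+\bar J/4)$, with
\[
 x_0=\frac{p_0}{\alpha_0(n-k-1/2)},\qquad x_1=\frac{p_1}{\alpha_1(k+1/2)} .
\]
By \eqref{eq:I-erasure} and tangency, $x_0+x_1=I_\pi(E)/n=1/V$. Summing over $b$ gives $V\bar J\le1+\bar J/4$. Hence $1/J\ge1/\bar J\ge V-1/4$.
\end{proof}

\begin{remark}[The gain of a nonadditive observer]
Among statistics with mean $k$ under $P$ and mean $k+1$ under $Q$, minimize the average of the two variances. Over additive statistics the minimum is $V$, by \eqref{eq:I}. Over all statistics it is $1/J-1/4$, by \eqref{eq:J-mmse} and Lemma~\ref{lem:mmse} applied to the channel $(P,Q)$ at $s=1/2$. The theorem says that the second minimum lies in $[V-1/2,V]$, however large $V$ is.
\end{remark}

\subsection{Sharpness and numerical illustration}

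\begin{proposition}[Both constants are optimal]\label{prop:sharp}
For every channel, $1/J-V=1/4$ when $n=1$. If $W_1\ll W_0$ with bounded density, then $1/J-V\to-1/4$ for $k=0$ as $n\to\infty$.
\end{proposition}

\begin{proof}
For $n=1$, both $G$ and $\ell$ are centered affine functions of $q_{1/2}$, so Cauchy--Schwarz is an equality.

For the second claim, put $r=w_1/w_0-1$ and $\kappa_j=\E_{W_0}r^j$. By \eqref{eq:density}, $\dd T_{n,1}/\dd T_{n,0}=1+U$, where $U\ge-1$ is the average of $n$ independent copies of $r$. This is the canonical identity of \cite{Girgis,Shvets}. Thus
\[
 J=\E\frac{U^2}{1+U/2}
 =\E\Bigl[U^2-\frac{U^3}2+\frac{U^4}4\Bigr]+O(\E|U|^5)
 =\frac{\kappa_2}n-\frac{\kappa_3}{2n^2}+\frac{3\kappa_2^2}{4n^2}+O(n^{-5/2}).
\]
Next, $h(s)=\E_{W_0}\frac{1+r}{1+sr}=1-s(1-s)F(s)$, where $F(s)=\E_{W_0}\frac{r^2}{1+sr}$. Hence
$I_s=F(s)/h(s)=\kappa_2+s(\kappa_2^2-\kappa_3)+O(s^2)$. Taking $s=1/(2n)$ gives $J-\mu^2=\kappa_2^2/(4n^2)+O(n^{-5/2})$. Divide by $J\mu^2\sim\kappa_2^2/n^2$.
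\end{proof}

The change of sign is visible for very small $n$.

\begin{table}[H]
\centering
\begin{tabular}{lccccc}
\toprule
$(n,k)$ & $(1,0)$ & $(2,0)$ & $(3,0)$ & $(3,1)$ & $(4,0)$\\
\midrule
$J_{n,k}$ & $1$ & $5/8$ & $31/70$ & $11/26$ & $217/640$\\
$1/J_{n,k}-V$ & $1/4$ & $1/10$ & $1/124$ & $5/44$ & $-11/217$\\
\bottomrule
\end{tabular}
\caption{Exact values for randomized response with flip probability $1/4$, where $V=3n/4$.}
\end{table}

\subsection{The worst composition}

The profile $I_s$ is largest at an endpoint \cite[Proposition~3.4]{Shvets}, but that fact alone says nothing about the exact divergences at finite $n$. Theorem~\ref{thm:main} transfers it.

\begin{corollary}[Endpoints are worst to within one half]
For every channel and all $0\le k<n$,
\[
 \frac1{J_{n,k}}\ge\min\left\{\frac1{J_{n,0}},\frac1{J_{n,n-1}}\right\}-\frac12,
 \qquad
 \frac1{J_{n,k}}\ge\frac{n-k-1/2}{\chi^2(W_1\Vert W_0)}+\frac{k+1/2}{\chi^2(W_0\Vert W_1)}-\frac14,
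\]
with the convention $1/\infty=0$.
\end{corollary}

\begin{proof}
By \eqref{eq:I}, $1/I_s$ is a minimum of affine functions of $s$. So $V$ is concave in $k$ and is smallest at $k=0$ or $k=n-1$. Applying Theorem~\ref{thm:main} twice proves the first bound. For the second, Cauchy--Schwarz shows that every admissible $g$ has $\Var_{W_b}g\ge1/\chi^2(W_{1-b}\Vert W_b)$.
\end{proof}

\section{Linearization and Jensen--Shannon divergence}\label{sec:linear}

By Lemma~\ref{lem:mmse}, the quantity
\begin{equation}\label{eq:tau}
 \tau:=\mu^2+\frac1{n\pi(1-\pi)}
 \qquad\text{satisfies}\qquad
 n\mmse_W(\pi)=\frac1\tau,\qquad 1-h(\pi)=\frac{\mu^2}\tau .
\end{equation}

\begin{proposition}[Universal residual bound]\label{prop:residual}
Let $S=G/(V+1/4)$ and $R=\ell-S$. Then
\[
 \E_MR=\E_M[RS]=0,\qquad \E_MR^2\le\tfrac23\mu^4 .
\]
Under $M$, the variable $S$ has variance $\bar\mu^2:=\mu^2/(1+\mu^2/4)$. It has the law of a sum of $n$ independent centered variables, each bounded in absolute value by $\mu^2+\gamma$.
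\end{proposition}

\begin{proof}
By \eqref{eq:G}, $S$ is the orthogonal projection of $\ell$ on $G$, its variance is as stated, and
\[
 \E_MR^2=J-\frac1{V+1/4}.
\]
If $V\ge1/2$, Theorem~\ref{thm:main} bounds this by $1/\{2(V^2-1/16)\}\le2/(3V^2)$. If $V\le1/2$, use $J\le4$: the function $V^2\{4-(V+1/4)^{-1}\}$ is increasing and equals $2/3$ at $V=1/2$.

The representation as an independent sum comes from Section~\ref{sec:model}. Let $\rho\le1$ be the essential supremum of $q_\pi$ minus its essential infimum. By the formula for $g_\pi$ and \eqref{eq:tau}, each centered summand is at most
\[
 \frac{\rho}{(1-h(\pi))V}=\rho\tau\le\mu^2+\frac\rho{n\pi(1-\pi)}
\]
in absolute value. If $\eps_0<\infty$, then also
\[
 \rho\le\frac{\pi(1-\pi)(e^{\eps_0}-e^{-\eps_0})}{(1-\pi+\pi e^{\eps_0})(1-\pi+\pi e^{-\eps_0})}
 \le2\pi(1-\pi)\sinh\eps_0 .
\]
The two bounds on $\rho$ give the two terms in \eqref{eq:gamma}.
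\end{proof}

The Jensen--Shannon divergence $\JSD(P\Vert Q)$ is the mutual information, in nats, between a user's uniform bit and the shuffled output when the other inputs are known.

\begin{theorem}[Jensen--Shannon formula]\label{thm:jsd}
For every channel and all $0\le k<n$,
\[
 \bigl|8\JSD(P\Vert Q)-\mu^2\bigr|\le10\mu^4+4\gamma^2\mu^2 .
\]
\end{theorem}

\begin{proof}
If $\mu>1$ the bound follows from $0\le\JSD\le\log2$, so assume $\mu\le1$. We have $\JSD(P\Vert Q)=\E_M\psi(\ell/2)$, where
\[
 \psi(x)=\tfrac12\{(1+x)\log(1+x)+(1-x)\log(1-x)\}=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)} .
\]
On $[-1,1]$ the series gives $0\le\psi(x)-x^2/2\le(\log2-\frac12)x^4$. Hence $0\le8\JSD-J\le\E_M\ell^4/10$.

Either $|\ell|\le2|S|$, or else $|\ell|\le2|R|$ and $\ell^4\le4\ell^2\le16R^2$. In both cases $\ell^4\le16(S^4+R^2)$. Independence gives
\[
 \E_MS^4\le3\mu^4+(\mu^2+\gamma)^2\mu^2\le5\mu^4+2\gamma^2\mu^2 .
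\]
So $\E_M\ell^4/10\le9.1\mu^4+3.2\gamma^2\mu^2$. Finally, Theorem~\ref{thm:main} gives $J\le4\mu^2/3$ and $|J-\mu^2|\le\mu^2J/4\le\mu^4/3$.
\end{proof}

\section{Gaussian privacy curves and certification}\label{sec:privacy}

\subsection{Two-sided privacy curve}

Write $d_1$ for the $L^1$ Wasserstein distance between the laws of two random variables, and let $Z\sim N(0,1)$. Goldstein \cite[Theorem~1.1]{Goldstein} proved that independent centered variables $\xi_i$ with total variance $\sigma^2>0$ satisfy
\begin{equation}\label{eq:goldstein}
 d_1\Bigl(\sum_i\xi_i,\sigma Z\Bigr)\le\sigma^{-2}\sum_i\E|\xi_i|^3 .
\end{equation}

\begin{theorem}[Privacy curve with explicit error]\label{thm:curve}
For every channel, all $0\le k<n$, all $\eps\ge0$, and $\delta\in\{\delta_{Q\Vert P},\delta_{P\Vert Q}\}$,
\[
 \left|\frac{2\delta(\eps)}{1+e^\eps}
 -\mu\Psi\!\left(\frac{2\tanh(\eps/2)}\mu\right)\right|\le\mu^2+\frac\gamma2 .
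\]
\end{theorem}

\begin{proof}
Work under $M$. Proposition~\ref{prop:residual} and \eqref{eq:goldstein} give
\[
 d_1(\ell,S)\le\sqrt{2/3}\,\mu^2,\qquad d_1(S,\bar\mu Z)\le\mu^2+\gamma .
\]
For $x=\mu/2$ we have $1-(1+x^2)^{-1/2}\le x^2/(2+x^2)\le x/(2\sqrt2)$. Thus $d_1(\bar\mu Z,\mu Z)\le\mu-\bar\mu\le\mu^2/(4\sqrt2)$. Since $\sqrt{2/3}+1/(4\sqrt2)<1$, it follows that
\[
 d_1(\pm\ell,\mu Z)\le2\mu^2+\gamma .
\]
A centered variable $A$ satisfies $\E(A-c)_+=(\E|A-c|-c)/2$. So $\E(\pm\ell-c)_+$ differs from $\E(\mu Z-c)_+=\mu\Psi(c/\mu)$ by at most half of this distance. Now apply \eqref{eq:curve}.
\end{proof}

For a fixed finite full-support channel, $\mu^2$, $\gamma$ and $I_\pi-I_{k/n}$ are all $O(1/n)$, uniformly in $k$. Theorems~\ref{thm:jsd} and~\ref{thm:curve} then yield \cite[Theorems~6.4 and~7.3, Corollary~7.5]{Shvets} without the interior condition. For an arbitrary sequence of channels and compositions, the Gaussian curve is accurate on the scale $\eps=O(\mu)$ whenever $\gamma\ll\mu\ll1$.

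\begin{remark}[The term $\gamma$ is needed]
Take the symmetric erasure channel that reveals its input with probability $1/(4n)$, and let $k=\lfloor n/2\rfloor$. Then $\delta(0)\le1/(4n)$, while $\mu\sim1/n$ and $\Psi(0)>0.39$. The error in Theorem~\ref{thm:curve} has order $\gamma\asymp1/n$, which is much larger than $\mu^2$. Here the score is close to an additive statistic, but that statistic is not Gaussian.
\end{remark}

\subsection{A certificate for small \texorpdfstring{$\delta$}{delta}}

An additive error cannot certify very small values of $\delta$. The following tail bound can, and it depends on the channel only through $I_\pi$.

We use two classical facts. First, a sum of independent Bernoulli variables has a unimodal mass function, and each mode differs from the mean by less than one \cite{Darroch}. Second, by Bernstein's inequality \cite[Chapter~2]{BLM}, a sum of independent centered variables bounded above by $1$, with total variance at most $\sigma^2$, exceeds $\sigma\sqrt{2u}+u/3$ with probability at most $e^{-u}$. The Bernoulli-sum representation of \eqref{eq:density} used below also appears in \cite{ShvetsCounting}.

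\begin{theorem}[Finite-sample certificate]\label{thm:tail}
For $u>0$ put $a=\mu\sqrt{2u}$ and $b=\tau(u/3+3/2)$. If $2a+b<1$, then both directed privacy curves of $(P,Q)$ are at most $e^{-u}$ at
\[
 \eps=\log\frac{1-a}{1-2a-b}+\frac\tau2 .
\]
In particular, if $u\ge1$ and $\tau u\le1/100$, they are at most $e^{-u}$ at $\eps=\mu\sqrt{2u}+10\tau u$.
\end{theorem}

\begin{proof}
Exchanging the two input symbols exchanges $P$ and $Q$ and preserves $\mu$ and $\tau$. It therefore suffices to prove $Q(A)\le e^{-u}$ for $A=\{t_{n,k+1}>e^\eps t_{n,k}\}$.

Let $\theta=(a+b)/(1-a)\in(0,1)$, so that $(1-\theta)e^\eps=e^{\tau/2}$. Put $\zeta=(1-\theta)\pi/(1-\pi)$, $q=q_\pi$, and
\[
 \tilde q=\frac{\zeta w_1}{w_0+\zeta w_1}=\frac{(1-\theta)q}{1-\theta q}\le H(q),
 \qquad H(x):=x-\theta x(1-x).
\]
Fix $y\in A$, and let $K$ be a sum of independent Bernoulli variables with means $\tilde q(y_i)$. By \eqref{eq:density}, $\Pp(K=j)$ is proportional to $\binom nj\zeta^jt_{n,j}(y)$. Because $\tau/2\ge1/(2k+1)$,
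\[
 \zeta e^\eps\,\frac{n-k}{k+1}
 =e^{\tau/2}\,\frac{k+1/2}{k+1}\cdot\frac{n-k}{n-k-1/2}\ge1 .
\]
Hence $\Pp(K=k+1)>\Pp(K=k)$. So $K$ has a mode that is at least $k+1$, and therefore $\sum_iH(q(y_i))\ge\E K>k$.

Let $D$ be the sum of $H(q(Y_i))$ over the background. As $H$ maps $[0,1]$ into itself, $Q(A)\le\Pp(D>k-1)$. The function $H$ is $(1+\theta)$-Lipschitz on $[0,1]$. The background has at most $n(1-\pi)$ zeros and at most $n\pi$ ones, so \eqref{eq:tau} gives
\[
 \E D\le n\int H(q)f_\pi\,\dd\nu=k+\frac12-\frac\theta\tau,\qquad
 \Var D\le(1+\theta)^2(1-h(\pi))^2V=\frac{(1+\theta)^2\mu^2}{\tau^2}.
\]
Since $\theta=(1+\theta)a+b$, the event $D>k-1$ implies
\[
 D-\E D>\frac\theta\tau-\frac32=\frac{(1+\theta)\mu}\tau\sqrt{2u}+\frac u3 .
\]
Bernstein's inequality proves the first assertion.

Under the hypotheses of the second, $a^2\le2\tau u$, $b\le\frac{11}6\tau u$, $a<0.142$ and $1-2a-b>0.69$. The first value of $\eps$ is then at most
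\[
 \frac{a+b}{1-2a-b}+\frac\tau2=a+\frac{b+2a^2+ab}{1-2a-b}+\frac\tau2\le a+10\tau u .\qedhere
\]
\end{proof}

No such bound can hold at the boundary for all channels. For $E(1,1-p)$ and $k=0$ we have $\mu^2=2p/(1-p)$, which may be arbitrarily small, yet $\delta_{Q\Vert P}(\eps)\ge p$ for every $\eps$.

\section{Unbundled multi-message shuffling}\label{sec:unbundled}

Let each user send $m$ independent messages through $W$, and shuffle all $nm$ messages together. The neighboring pair is $(T_{nm,km},T_{nm,(k+1)m})$. Denote its triangular divergence by $J^{(m)}$, and keep $\pi,V,\mu,\gamma$ as in \eqref{eq:notation} and \eqref{eq:gamma}.

\begin{theorem}[Any number of messages]
For every channel, all $m\ge1$ and all $0\le k<n$,
\[
 -\frac1{4m}\le\frac1{J^{(m)}}-\frac n{mI_\pi}\le\frac14 .
\]
Theorems~\ref{thm:jsd} and~\ref{thm:curve} hold for this pair with $(\mu^2,\gamma)$ replaced by $(m\mu^2,m\gamma)$.
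\end{theorem}

\begin{proof}
The statistic $G_m=m^{-1}\sum_{j=1}^{nm}g_\pi(Y_j)-n\pi$ satisfies \eqref{eq:G} with $V/m$ in place of $V$. This gives the upper bound. The unbundled output can be produced by merging and reshuffling $m$ independent single-message shuffles of the same data. Data processing and Lemma~\ref{lem:product} give $J^{(m)}\le mJ_{n,k}$, so the lower bound follows from Theorem~\ref{thm:main}.

Under the midpoint law, $G_m$ is distributed as a sum of $n$ independent centered terms, one per user. Each is a centered average of values of $g_\pi$, so it is bounded by $\rho/(1-h(\pi))$. Proposition~\ref{prop:residual} therefore holds with $G_m$, $V/m$, $m\mu^2$ and $m\gamma$. The proofs of the two theorems used only that proposition and the one-quarter inequality.
\end{proof}

\section{The three-input boundary}\label{sec:three}

Suppose that the background may contain a third input symbol, with message law $W_2$. For a single background user of that type, the fixed-composition analogue of $V$ is
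\[
 V=\min\bigl\{\tfrac12\Var_{W_0}g+\tfrac12\Var_{W_1}g+\Var_{W_2}g:\ \E_{W_1}g-\E_{W_0}g=1\bigr\}.
\]

\begin{proposition}[No constant for three inputs]
With two users, three inputs and three outputs, $V-1/J$ is unbounded.
\end{proposition}

\begin{proof}
On the outputs $(-1,0,1)$ take, for $0<\theta<1$,
\[
 W_0=\Bigl(\frac{1+\theta}2,0,\frac{1-\theta}2\Bigr),\qquad
 W_1=\Bigl(\frac{1-\theta}2,0,\frac{1+\theta}2\Bigr),\qquad
 W_2=\Bigl(\frac14,\frac12,\frac14\Bigr).
\]
The constraint is $g(1)-g(-1)=1/\theta$, and the best $g(0)$ is the average of $g(1)$ and $g(-1)$. Thus $V=(1-\theta^2)/(4\theta^2)+1/(8\theta^2)$.

The multisets $\{0,1\}$ and $\{0,-1\}$ each have $M$-mass $1/4$ and $|\ell|=2\theta$. The multisets $\{1,1\}$ and $\{-1,-1\}$ each have $M$-mass $1/8$ and $|\ell|=2\theta$. On $\{-1,1\}$ the score vanishes. Hence $J=3\theta^2$, and $V-1/J=1/(24\theta^2)-1/4\to\infty$ as $\theta\to0$.
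\end{proof}

In this example $JV\to9/8$ as $V\to\infty$, so even the leading constant is wrong. The symbol $0$ tells the observer that the background user supplied no cover, and an additive statistic cannot exploit this.

\section{Discussion}

For binary inputs, the fixed-composition Fisher constant is accurate far outside the regime in which it was derived. Evaluated at $(k+1/2)/n$, it determines the reciprocal triangular divergence to within $1/4$, and the shuffled score is nearly additive whenever $\mu$ is small. Gaussian behavior is a separate matter, decided by an ordinary sum of bounded independent variables.

Two questions remain open here. One is whether $\max_kJ_{n,k}$ is attained exactly at an endpoint for every channel and every $n$. The other is how large $JV$ can be with a given number of input symbols, in the limit $V\to\infty$. That limit is $1$ for two symbols and at least $9/8$ for three.

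\appendix

\section{The binomial lemma}

\begin{lemma}[One additional trial]\label{lem:binomial}
Let $r\ge1$ be an integer, $p\in[0,1)$, $\alpha=1-p$, and $x=p/\{\alpha(r-1/2)\}$. Then $J=J(\Bin(r-1,p),\Bin(r,p))$ satisfies $J\le x(1+J/4)$.
\end{lemma}

\begin{proof}
The case $p=0$ is trivial, so let $p>0$. Put $\lambda=r\alpha$ and $c=(1+\alpha)/2<1$. On $[0,1)$ define
\[
 \omega(u)=(1-u)^{\lambda-1}(1-\alpha u)^{r-1},\qquad
 \Omega(u)=(1-u)(1-\alpha u)\,\omega(u),\qquad
 A_j=\int_0^1u^j\omega(u)\,\dd u .
\]
Subtracting the count from $r$ turns the two laws into those of $1+K$, with $K\sim\Bin(r-1,\alpha)$, and of $\Bin(r,\alpha)$. The ratio of their masses at $j$ is $j/\lambda$. Thus \eqref{eq:J-mmse} gives
\[
 1-\frac J4=\E\frac{2\lambda}{\lambda+1+K}
 =2\lambda\int_0^1(1-u)^\lambda\,\E(1-u)^K\,\dd u=2\lambda(A_0-A_1).
\]
Direct differentiation gives $\Omega'(u)=-2\lambda(1-cu)\omega(u)$. Since $\Omega(0)=1$ and $\Omega(1-)=0$, we get $1=2\lambda(A_0-cA_1)$. Subtracting the two identities yields $J=4\lambda pA_1$, and therefore
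\begin{equation}\label{eq:ratio}
 \frac1J=\frac{2\lambda(A_0-cA_1)}{4\lambda pA_1}=\frac{A_0/A_1-c}{2p}.
\end{equation}
The arithmetic--geometric mean inequality gives $(1-u)(1-\alpha u)\le(1-cu)^2$. Consequently
\[
 \frac{\dd}{\dd u}\,\frac{u\,\Omega(u)}{1-cu}
 =\frac{\Omega(u)}{(1-cu)^2}-2\lambda u\,\omega(u)\le(1-2\lambda u)\,\omega(u).
\]
The differentiated function vanishes at both ends of $[0,1]$, so integration gives $A_0\ge2\lambda A_1$. Insert this in \eqref{eq:ratio} and use $c=\alpha+p/2$:
\[
 \frac1J\ge\frac{2r\alpha-\alpha-p/2}{2p}=\frac1x-\frac14 .\qedhere
\]
\end{proof}

\end{document}
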